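# A sharp Hölder threshold for compressed solving of diffusion problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how smooth a diffusion coefficient must be for the CORSING method to find a near-best $s$-term approximation, among $N$ trial functions, from a number of random tests nearly linear in $s$. For hierarchical hat functions tested against sines on an interval, the threshold is the Hölder exponent $1/4$. For every positive coefficient in $C^{1/4}$, $O(s\log^5N)$ tests drawn as for the Poisson equation suffice. For every $\gamma<1/4$, we give an elementary coefficient in $C^\gamma$ for which $s^2$ i.i.d. tests do not suffice, whatever their distribution, when $N$ is large and $8\le s\le N^c$ for a small $c>0$. This is the worst case up to logarithms, since $O(s^2\log^2N)$ tests suffice for every bounded, uniformly positive coefficient. For isotropic spline wavelets tested against the Fourier basis on the $d$-dimensional torus, the threshold is $d/4$. All recovery statements concern the exact minimizer of the CORSING least-squares problem.

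## 1. Introduction

The CORSING (COmpRessed SolvING) method [4] discretizes a weak problem with $N$ trial functions $\psi_j$ and $m\ll N$ randomly drawn test functions $\varphi_q$. It then seeks an $s$-sparse least-squares solution. Its analysis by Brugiapaglia, Nobile, Micheletti and Perotto [5] rests on the Restricted Inf-Sup Property (RISP) and on the local $a$-coherence
$$\mu^N_q:=\max_{j\le N}|a(\psi_j,\varphi_q)|^2,$$
adapted from [9]. The number of tests prescribed there is proportional to the sum of an upper bound for $\mu_q^N$.

It is observed in [5, Remark 4.8] that an oscillatory diffusion coefficient can spoil this bound. We ask how much oscillation is tolerated, and whether beyond that point the method itself fails or only its analysis.

**Comparison with other results.** The number of tests in [5] is quadratic in $s$. Brugiapaglia, Dirksen, Jung and Rauhut [2] made it linear up to logarithms, keeping the coherence factor. For wavelet trial functions, the most general coherence estimates that we know are those of [3]. They cover diffusion coefficients in $H^1\subset C^{1/2}$ in dimension one, and constant coefficients in higher dimension. Row sampling is known to fail for sparse regression with some matrices [11]. We know of no earlier lower bound for CORSING in terms of the regularity of the coefficient.

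Several of our ingredients have precedents. Combs with sparse spectrum are classical [7]. Spiky columns are used against basis pursuit in [10], and a product of two sparsity levels appears in recovery from corrupted samples [1]. Our quadratic upper bound follows the small-ball philosophy of [8, 10]. Chirps are the classical extremal examples for Bernstein's theorem on absolutely convergent Fourier series [12, Chapter VI], where the critical exponent is $1/2$.

**Main contributions of the paper.** Consider $-(\kappa u')'=f$ on $(0,1)$, with $\kappa$ bounded and uniformly positive, hats as trial functions and sines as test functions (the $\mathcal{HS}$ setting of [5]). For a fixed failure probability, we prove the following.

1. If $\kappa\in C^{1/4}$, then $\|\boldsymbol\mu^N\|_1\lesssim\log N$. Moreover, $O(s\log^5N)$ tests drawn with probability $p_q\propto1/q$ give the RISP and a quasi-optimal error (Theorem 4.2).
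2. Let $\kappa(x)=2+x^\rho\sin(x^{-b})$ with $b>4\rho>0$. These coefficients attain every Hölder exponent below $1/4$. For some $c>0$, large $N$, $8\le s\le N^c$, $m\le s^2$ and *every* test distribution, the RISP constant is at most $N^{-c}$ with probability at least $9/10$. For a suitable right-hand side, the error exceeds the best $s$-term error by a factor $N^c$ with probability at least $1/4$ (Theorem 4.5).
3. For every measurable $\kappa$, $O(s^2\log^2N)$ tests suffice, however large the local $a$-coherence is (Proposition 4.1).

Theorem 5.1 gives the same three statements on the $d$-dimensional torus, with threshold $d/4$ and one more logarithm.

The following heuristic explains the exponent. Near frequency $Q$, a chirp looks like a pure wave on intervals of length $Q^{-1/2}$. If its amplitude is $Q^{-\gamma}$, every test of that frequency resonates with some hat and produces a matrix entry of size $Q^{-\gamma-1/4}$. This exceeds the size $Q^{-1/2}$ of the Poisson entries exactly when $\gamma<1/4$. A resonant hat with a tiny coefficient can then erase one measurement almost without changing the others.

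**Outline of the paper.** Section 2 fixes the setting. Section 3 proves two sufficient conditions for the RISP and a converse. Sections 4 and 5 apply them in dimension one and in dimension $d$, and Section 6 concludes.

## 2. CORSING

**2.1. Notation.** Let $U$ be a real or complex Hilbert space with norm $\|\cdot\|$. Let $\{\varphi_q\}_{q\in\mathcal I}$ be a countable orthonormal basis, and set $\Phi^*v:=((v,\varphi_q)_U)_q$. Let $\{\psi_j\}_{j\in\mathbb N}$ be a Riesz basis, so that $\Psi\mathbf x:=\sum_jx_j\psi_j$ satisfies
$$c_\psi\|\mathbf x\|_2^2\le\|\Psi\mathbf x\|^2\le C_\psi\|\mathbf x\|_2^2.$$
We write $U^N$ for the span of $\psi_1,\dots,\psi_N$, and $U^N_s$ for its elements with at most $s$ nonzero coefficients. The best $s$-term error is $\sigma_s(u):=\min_{v\in U^N_s}\|u-v\|$. We assume $N\ge\max\{2s,3\}$.

The constants $c,C$, and those hidden in $\lesssim$ and $\asymp$, may depend on the equation's coefficients, on the bases and on a fixed $\varepsilon\in(0,1/2)$. They never depend on $N$, $s$, $m$ or the right-hand side.

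**2.2. The general reference problem.** We seek $u\in U$ such that $a(u,v)=\mathcal F(v)$ for all $v\in U$, where $a$ is sesquilinear and
$$\operatorname{Re}a(v,v)\ge\alpha\|v\|^2,\qquad|a(v,w)|\le\beta\|v\|\|w\|,\qquad \alpha>0.$$
By the Lax–Milgram lemma, $\mathbf Bv:=(a(v,\varphi_q))_q$ is an isomorphism from $U$ onto $\ell^2(\mathcal I)$, with $\alpha\|v\|\le\|\mathbf Bv\|_2\le\beta\|v\|$.

**2.3. The CORSING procedure.** Draw $\tau_1,\dots,\tau_m$ independently from a distribution $\mathbf p$ on $\mathcal I$. The weighted sampling operator is
$$(\mathbf R\mathbf y)_i:=\frac{y_{\tau_i}}{\sqrt{mp_{\tau_i}}},\qquad\text{so that}\qquad\mathbb E\|\mathbf R\mathbf y\|_2^2\le\|\mathbf y\|_2^2.\tag{1}$$
The preconditioned stiffness matrix of [5] is $\mathbf{RB}\Psi$, and the data are $\mathbf{RB}u$. The CORSING solution and the RISP constant are
$$\widehat u\in\operatorname*{arg\,min}_{v\in U^N_s}\|\mathbf{RB}v-\mathbf{RB}u\|_2,\qquad\widetilde\alpha_s:=\inf_{v\in U^N_s\setminus\{0\}}\frac{\|\mathbf{RB}v\|_2}{\|v\|}.$$
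Ties are broken by any fixed rule depending on the tests and the data.

**Definition 2.1.** CORSING is *stable* if $\mathbb P\{\widetilde\alpha_{2s}\ge\alpha/8\}\ge1-\varepsilon$.

**Definition 2.2.** CORSING has a *quadratic barrier* if there is $c>0$ such that the following holds for all large $N$, all $8\le s\le N^c$, all $m\le s^2$ and every distribution $\mathbf p$:

- (a) $\mathbb P\{\widetilde\alpha_s\le N^{-c}\}\ge9/10$;
- (b) there is a deterministic $u\in U$ with $\mathbb P\{\|\widehat u-u\|>N^c\sigma_s(u)\}\ge1/4$.

In particular, $\mathbf p$ may be chosen with full knowledge of $a$.

**2.4. Main hypotheses.** Only the positive results use the next two hypotheses. Let $\mathcal Q$ be the support of $\mathbf p$.

**Hypothesis 1** (Truncation). *For all $v\in U^N_{2s}$, $\ \sum_{q\notin\mathcal Q}|(v,\varphi_q)_U|^2\le\big(\tfrac{\alpha}{2\beta}\big)^2\|v\|^2$.*

**Hypothesis 2** (Incoherence of the bases). *For some $K_0$, $\ |(\psi_j,\varphi_q)_U|^2\le K_0p_q$ for all $j\le N$ and $q\in\mathcal Q$.*

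Neither involves the local $a$-coherence.

## 3. Theoretical analysis

**3.1. Preliminary results.** We use the following concentration inequality.

**Theorem 3.1** ([2, Theorem 1.1]). *There are absolute constants $\delta_0,c_0,c_1>0$ with the following property. Let $X_1,\dots,X_m$ be independent copies of a random vector $X\in\mathbb C^N$ with $\|X\|_\infty^2\le K$. Let $T\subseteq\{\mathbf x:\|\mathbf x\|_1\le\sqrt s\}$ and $0<\delta<\delta_0$. If $m\ge c_0K\delta^{-2}s\log(eN)\log^2(sK/\delta)$, then with probability at least $1-2e^{-\delta^2m/(sK)}$,*
$$\sup_{\mathbf x\in T}\Big|\frac1m\sum_{i=1}^m|\langle\mathbf x,X_i\rangle|^2-\mathbb E|\langle\mathbf x,X\rangle|^2\Big|\le c_1\delta\Big(1+\sup_{\mathbf x\in T}\mathbb E|\langle\mathbf x,X\rangle|^2\Big).$$

Stability implies quasi-optimality, by the argument of [5, Theorem 3.16].

**Lemma 3.2.** *If CORSING is stable, then for each $u\in U$, with probability at least $1-2\varepsilon$,*
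$$\|\widehat u-u\|\le\Big(1+\frac{16\beta}{\alpha\sqrt\varepsilon}\Big)\sigma_s(u).$$

*Proof.* Let $u^s$ attain $\sigma_s(u)$. Minimality of $\widehat u$ gives $\widetilde\alpha_{2s}\|\widehat u-u^s\|\le2\|\mathbf{RB}(u^s-u)\|_2$. By (1) and Markov's inequality, the last norm is at most $\beta\sigma_s(u)/\sqrt\varepsilon$ with probability at least $1-\varepsilon$. □

**Lemma 3.3.** *Under Hypothesis 1, every $v\in U^N_{2s}$ with $\|v\|=1$ satisfies*
$$\sum_{q\in\mathcal Q}|a(v,\varphi_q)|\,|(v,\varphi_q)_U|\ge\frac\alpha2,\qquad\text{and hence}\qquad\sum_{q\in\mathcal Q}|a(v,\varphi_q)|^2\ge\frac{\alpha^2}4.$$

*Proof.* Let $\Pi$ be the orthogonal projection onto the closed span of $\{\varphi_q\}_{q\in\mathcal Q}$. The first sum is at least $|a(v,\Pi v)|\ge\alpha-\beta\|v-\Pi v\|\ge\alpha/2$. The second bound follows by the Cauchy–Schwarz inequality. □

**3.2. The RISP with nearly linearly many tests.** Large entries of the stiffness matrix are harmless if together they have a small Frobenius norm.

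**Theorem 3.4** (Nearly linear RISP). *Assume Hypothesis 1. Suppose that $a(\psi_j,\varphi_q)=Y_{qj}+Z_{qj}$ for $q\in\mathcal Q$ and $j\le N$, where, for some $K\ge2$,*
$$|Y_{qj}|^2\le Kp_q,\qquad\|\mathbf Z\|_F\le\alpha\sqrt{\varepsilon c_\psi}/16.$$
*Then CORSING is stable for $m\ge CKs\log^2(Ks)\log N$.*

*Proof.* Let $T$ be the set of $2s$-sparse vectors with $\|\Psi\mathbf x\|=1$. On $T$ we have $\|\mathbf x\|_2^2\le1/c_\psi$ and $\|\mathbf x\|_1^2\le2s/c_\psi$. Thus $\|\mathbf{Zx}\|_2\le\alpha/16$, and Lemma 3.3 gives $7\alpha/16\le\|\mathbf{Yx}\|_2\le2\beta$.

Apply Theorem 3.1 to $X_i=(\overline{Y_{\tau_ij}}/\sqrt{p_{\tau_i}})_j$, with $\lceil2s/c_\psi\rceil$ in place of $s$ and a small $\delta=\delta(\alpha,\beta)$. With probability at least $1-\varepsilon/2$, we get $\|\mathbf{RYx}\|_2\ge\alpha/4$ on $T$.

By (1) and Markov's inequality, $\|\mathbf{RZ}\|_F\le\sqrt{2/\varepsilon}\,\|\mathbf Z\|_F$ with probability at least $1-\varepsilon/2$. In that case $\|\mathbf{RZx}\|_2\le\alpha/8$ on $T$, and the triangle inequality concludes. □

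**3.3. The RISP from coercivity alone.** With quadratically many tests, no information on the entries $a(\psi_j,\varphi_q)$ is needed.

**Theorem 3.5** (Quadratic RISP). *Under Hypotheses 1 and 2, CORSING is stable for $m\ge CK_0s^2\log N$.*

*Proof.* We first treat one function by truncation, and then pass to a net.

Fix $v\in U^N_{2s}$ with $\|v\|=1$. For $\tau$ drawn from $\mathbf p$, set
$$\xi:=|a(v,\varphi_\tau)|/\sqrt{p_\tau},\qquad\zeta:=|(v,\varphi_\tau)_U|/\sqrt{p_\tau}.$$
Then $\mathbb E\xi^2\le\beta^2$ and $\mathbb E\zeta^2\le1$. Lemma 3.3 gives $\mathbb E[\xi\zeta]\ge\alpha/2$, and Hypothesis 2 gives $\zeta^2\le D:=2sK_0/c_\psi$.

Let $t:=4\beta^2\sqrt D/\alpha$ and $\bar\xi:=\xi1_{\{\xi\le t\}}$. Since $\mathbb E[\xi\zeta1_{\{\xi>t\}}]\le\sqrt D\beta^2/t=\alpha/4$, we have $\mathbb E[\bar\xi\zeta]\ge\alpha/4$, and so $\mathbb E\bar\xi^2\ge\alpha^2/16$. The scalar Chernoff bound for variables in $[0,t^2]$ yields
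$$\mathbb P\{\|\mathbf{RB}v\|_2<\alpha/6\}\le\exp\Big(-\frac{m\alpha^2}{128t^2}\Big)=\exp\Big(-\frac{cm}{K_0s}\Big).\tag{2}$$

Next, $\mathbb E\sum_{j\le N}\|\mathbf{RB}\psi_j\|_2^2\le\beta^2C_\psi N$. With probability at least $1-\varepsilon/2$, the norm of $\mathbf{RB}$ on $U^N$ is therefore at most $\Gamma:=\beta\sqrt{2C_\psi N/(\varepsilon c_\psi)}$.

The unit vectors of $U^N_{2s}$ have an $\alpha/(24\Gamma)$-net of cardinality at most $N^{2s}(72\Gamma/\alpha)^{4s}\le e^{Cs\log N}$. By (2), $\|\mathbf{RB}v\|_2\ge\alpha/6$ on the whole net with probability at least $1-\varepsilon/2$. On both events, $\widetilde\alpha_{2s}\ge\alpha/6-\alpha/24=\alpha/8$. □

**3.4. Lower bounds for the recovery error.** We now show that a large local $a$-coherence allows a very small function to imitate given data.

**Lemma 3.6** (Cancellation). *Let $\mathbf y\in\ell^2$ satisfy $|y_q|\le\theta(\mu^N_q)^{1/2}$ for all $q$. Then there is a random $w\in U^N$, with at most $\#\{i:y_{\tau_i}\ne0\}$ nonzero coefficients, such that*
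$$\|w\|\le m\theta\sqrt{C_\psi},\qquad\mathbb E\|\mathbf{RB}w-\mathbf{Ry}\|_2\le m\theta\beta\sqrt{C_\psi}.$$

*Proof.* If $y_q=0$, set $w_q:=0$. Otherwise choose $j$ attaining $\mu^N_q$ and set $w_q:=y_q\psi_j/a(\psi_j,\varphi_q)$. In both cases $(\mathbf Bw_q)_q=y_q$ and $\|w_q\|\le\theta\sqrt{C_\psi}$.

Let $w:=\sum_iw_{\tau_i}$. Then $\mathbf{RB}w-\mathbf{Ry}=\sum_i\mathbf r^i$, where $\mathbf r^i$ is $\mathbf{RB}w_{\tau_i}$ with its $i$th entry replaced by zero. The other tests are independent of $\tau_i$, so
$$\mathbb E\big[\|\mathbf r^i\|_2^2\,\big|\,\tau_i\big]\le\|\mathbf Bw_{\tau_i}\|_2^2\le\theta^2\beta^2C_\psi.$$
The triangle inequality concludes. □

The next theorem is the main result of this section.

**Theorem 3.7** (Converse). *Let $1\le n\le s/2$, $P\ge100s$ and $m\le Pn/100$. Let $v^1,\dots,v^P\in U^N$ each have exactly $n$ nonzero coefficients, all of modulus at least one. Suppose that $\mathbf y^1,\dots,\mathbf y^P$ have pairwise disjoint supports and*
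$$\|\mathbf Bv^t-\mathbf y^t\|_2\le\delta,\qquad|y^t_q|\le\theta(\mu^N_q)^{1/2}\qquad\text{for all }t,q.$$
*There is $c_*=c_*(\alpha,\beta,c_\psi,C_\psi)>0$ such that, if $0<\delta\le c_*$ and $\theta m^{3/2}\le c_*\delta$, then for every $\mathbf p$:*

- *(a) $\mathbb P\{\widetilde\alpha_s\le80\delta/\sqrt{c_\psi}\}\ge9/10$;*
- *(b) some $u\in U$ satisfies $\sigma_s(u)\le3\delta/\alpha$ and $\mathbb P\{\|\widehat u-u\|\ge\sqrt{c_\psi}/2\}\ge1/4$.*

*Proof.* (a) Choose $t$ such that the support of $\mathbf y^t$ has probability at most $1/P$, and apply Lemma 3.6 to $\mathbf y^t$. By Markov's inequality, $w$ has at most $n$ terms with probability at least $0.99$, and then $v^t-w\in U^N_s$. For small $c_*$,
$$\|v^t-w\|\ge\sqrt{c_\psi}/2,\qquad\mathbb E\|\mathbf{RB}(v^t-w)\|_2\le2\delta.$$
The last norm is at most $40\delta$ with probability at least $0.95$, which proves (a).

(b) We choose $u$ at random. If few of the supports contain a test, the data miss part of $u$. If many do, a wrong set of trial functions fits the data better than the right one.

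*Construction.* Define the pairwise disjoint sets $E_t:=\{q:|y^t_q|>\delta\sqrt{p_q}\}$, and put
$$\widetilde y^t_q:=y^t_q1_{E_t}(q),\qquad e^t_q:=\delta\sqrt{p_q}\,1_{E_t}(q).$$
Then $\|\widetilde{\mathbf y}^t-\mathbf y^t\|_2\le\delta$, $\|\mathbf e^t\|_2\le\delta$ and $|e^t_q|\le|y^t_q|$. Moreover, $(\mathbf{Re}^t)_i=\delta m^{-1/2}1_{E_t}(\tau_i)$.

Let $g^t\in U^N$ be a sum of $s-n$ distinct trial functions not occurring in $v^t$. Let $U_t$ be the span of the $s$ trial functions occurring in $g^t$ or $v^t$. Draw $t,t'\in\{1,\dots,P\}$ and $\omega\in\{\pm1\}$ uniformly, independently of each other and of the tests. Set
$$u:=g^t+\mathbf B^{-1}(\omega\widetilde{\mathbf y}^t+\mathbf e^{t'}),\qquad u^*:=g^t+\omega v^t\in U^N_s.$$
Then $\sigma_s(u)\le\|u-u^*\|\le3\delta/\alpha\le\sqrt{c_\psi}/2$.

Let $F$ be the event $\|\widehat u-u^*\|\ge\sqrt{c_\psi}$. It suffices to show $\mathbb P(F)\ge1/4$, since the same bound then holds for some fixed $(t,t',\omega)$. Say that a set is *hit* if it contains a test, and let $\phi:=\mathbb P\{E_t\text{ is hit}\}$.

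*First bound.* If $E_t$ is not hit, the data, and hence $\widehat u$, do not depend on $\omega$. The two values of $u^*$ are at distance $2\|v^t\|\ge2\sqrt{c_\psi}$, so $F$ occurs for at least one sign. Hence
$$2\,\mathbb P(F)\ge1-\phi.\tag{3}$$

*Second bound.* Condition on $t$ and on the tests. Let $V$ be the span of $\mathbf{RB}U_t$ and $\mathbf R\widetilde{\mathbf y}^t$, so that $\dim V\le s+1$. The vectors $\mathbf{Re}^{t'}$ for which $E_{t'}$ is hit are mutually orthogonal and have norm at least $\delta/\sqrt m$. By Bessel's inequality, at most $2(s+1)$ of them have more than half of their squared norm in $V$. Since $2(s+1)/P\le0.03$, the following holds with overall probability at least $\phi-0.03$:
$$\|\mathbf{RB}v-\mathbf{RB}u\|_2\ge\operatorname{dist}(\mathbf{Re}^{t'},V)\ge\delta/\sqrt{2m}\qquad\text{for all }v\in U_t.\tag{4}$$

Now condition instead on $(t,t',\omega)$, and apply Lemma 3.6 to $\omega\widetilde{\mathbf y}^t+\mathbf e^{t'}$ with $2\theta$ in place of $\theta$. Averaging over $t,t'$, the expected number of terms of $w$ is at most $2m/P\le n/50$. Thus $g^t+w\in U^N_s$ except with probability $0.02$. For small $c_*$, Markov's inequality also gives
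$$\|\mathbf{RB}(g^t+w)-\mathbf{RB}u\|_2<\delta/\sqrt{2m}$$
except with probability $0.01$.

When these two events and (4) hold, $\widehat u\notin U_t$. Being $s$-sparse, $\widehat u$ then omits one of the $s$ trial functions of $u^*$, whose coefficient has modulus at least one. So $F$ occurs, and $\mathbb P(F)\ge\phi-0.06$. Adding (3) gives $3\,\mathbb P(F)\ge0.94$. □

We close the section with the form of the converse used in the applications.

**Corollary 3.8.** *Let $\mathcal I\subseteq\mathbb Z^d$. Suppose that the trial functions are grouped in levels, that $U^N$ is spanned by the levels $\ell\le L$, and that $N\asymp2^{Ld}$. Assume the following for some $\eta\in(0,1]$ and $q_0$, with constants independent of $\ell$ and $L$.*

- *(C1) $\mu^N_q\gtrsim|q|^{\eta-d}$ for $q_0\le|q|\le2^L$.*
- *(C2) Each $\psi$ of level $\ell$ satisfies $|(\psi,\varphi_q)_U|\lesssim2^{-\ell d/2}$, and $\sum_{|q|>2^\ell W}|(\psi,\varphi_q)_U|^2\lesssim W^{-1/2}$ for all $W\ge1$.*
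- *(C3) For each $\psi$ of level $\ell$ there is $\kappa_\psi\in(0,\beta]$ with $\|\kappa_\psi^{-1}\mathbf B\psi-\Phi^*\psi\|_2\lesssim2^{-\eta\ell}$.*
- *(C4) For each level $\ell$ and each power of two $n$ with $4\le n\le2^\ell$, there are $n/2$ functions $z$ ("combs") whose sequences $\Phi^*z$ have pairwise disjoint supports. Each combines exactly $n$ trial functions of level $\ell$, with coefficients of modulus in $[1/n,1]$.*

*Then CORSING has a quadratic barrier.*

*Proof.* Let $L$ be large, $W:=2^{10^{-5}\eta L/d}$, $8\le s\le W^{1/16}$ and $m\le s^2$. Let $n$ be the power of two in $(s/4,s/2]$. Choose $3200$ levels in $[L/3,2L/3]$ with gaps larger than $2\log_2W$. The corresponding shells
$$A_\ell:=\{q:2^\ell/W\le|q|\le2^\ell W\}$$
are disjoint and lie in $\{2^{L/4}\le|q|\le2^L\}$. For each comb $z=\sum_jz_j\psi_j$ on a chosen level $\ell$, put
$$v:=\beta n\sum_j\kappa_{\psi_j}^{-1}z_j\psi_j,\qquad\mathbf y:=\beta n\,1_{A_\ell}\Phi^*z.$$
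This gives $P=1600n$ pairs, with $P\ge100s$ and $Pn/100\ge s^2$. The nonzero coefficients of each $v$ have modulus at least one, and the sequences $\mathbf y$ have disjoint supports.

There are $O((2^\ell/W)^d)$ indices with $|q|<2^\ell/W$. Hence (C2) and (C3) give
$$\|\mathbf Bv-\mathbf y\|_2\lesssim n^2\big(2^{-\eta L/3}+W^{-d/2}+W^{-1/4}\big)\lesssim W^{-1/8}.$$
For $q\in A_\ell$, (C1) and (C2) give
$$|y_q|^2/\mu^N_q\lesssim n^42^{-\ell d}|q|^{d-\eta}\le s^4W^d2^{-\eta L/4}\le s^4/W.$$
So we may take $\theta\lesssim s^2W^{-1/2}$, for which $\theta m^{3/2}\lesssim W^{-3/16}$. For large $L$, Theorem 3.7 applies with $\delta=W^{-1/16}$. Since $W$ is comparable to a fixed positive power of $N$, the claim follows. □

## 4. Application to a 1D diffusion equation

Let $U=H^1_0(0,1)$, with $(v,w)_U=\int v'w'$. Write $a_g(v,w):=\int gv'w'$, and take $a=a_\kappa$ with $0<\alpha\le\kappa\le\beta$.

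In the $\mathcal{HS}$ setting, the trial functions of level $\ell\ge0$ are the hats whose derivatives are the $L^2$-normalized Haar functions on the dyadic intervals of length $2^{-\ell}$. They are orthonormal, and $N=2^{L+1}-1$. The tests are $\varphi_q(x)=\sqrt2\sin(\pi qx)/(\pi q)$, $q\in\mathbb N$.

Let $\psi$ have level $\ell$, and let $g$ be constant on the dyadic intervals of length $2^{-\ell-i}$, where $i\ge0$. The support of $\psi$ splits into $2^{i+1}$ intervals on which $g\psi'$ is constant. Bounding the cosine by one, or integrating it on each interval, gives
$$|a_g(\psi,\varphi_q)|\le\sqrt2\,\|g\|_\infty\min\Big\{2^{-\ell/2},\ \frac{2^{i+2}2^{\ell/2}}{\pi q}\Big\}\le\|g\|_\infty\sqrt{\frac{8\cdot2^i}{\pi q}}.\tag{5}$$
For $g=1$ and $i=0$, this contains the Poisson estimate [5, (49)]. We use the distribution proposed there for the Poisson equation:
$$p_q\propto1/q\qquad\text{for }q\le M:=\lceil28(\beta/\alpha)^2sN\rceil.\tag{6}$$

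**4.1. Measurable coefficients ($\mathcal{HS}$).**

**Proposition 4.1.** *For every measurable $\kappa$ with $\alpha\le\kappa\le\beta$, CORSING $\mathcal{HS}$ with distribution (6) is stable for $m\ge Cs^2\log^2N$.*

*Proof.* By (5), Hypothesis 2 holds with $K_0\lesssim\log M\lesssim\log N$. For $v\in U^N_{2s}$, (5) also gives
$$\sum_{q>M}|(v,\varphi_q)_U|^2\le2s\,\frac{32N}{\pi^2M}\|v\|^2,$$
which implies Hypothesis 1. Apply Theorem 3.5. □

**4.2. Coefficients in $C^{1/4}$ ($\mathcal{HS}$).**

**Theorem 4.2.** *If $\kappa\in C^{1/4}[0,1]$ is positive, then $\|\boldsymbol\mu^N\|_1\lesssim\log N$, and CORSING $\mathcal{HS}$ with distribution (6) is stable for $m\ge Cs\log^5N$.*

*Proof.* For a hat of width $h$, we approximate $\kappa$ at a scale slightly below $h^2$.

Let $\kappa_n$ be a step function on the dyadic intervals of length $2^{-n}$ with $\|\kappa-\kappa_n\|_\infty\lesssim2^{-n/4}$. Fix an integer $r\ge0$. For $\psi_j$ of level $\ell$, set
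$$Y_{qj}:=a_{\kappa_{2\ell+r}}(\psi_j,\varphi_q),\qquad Z_{qj}:=a_{\kappa-\kappa_{2\ell+r}}(\psi_j,\varphi_q).$$
Write $\kappa_{2\ell+r}=\kappa_\ell+\sum_{i=1}^{\ell+r}(\kappa_{\ell+i}-\kappa_{\ell+i-1})$ and apply (5) to each term:
$$\sqrt q\,|Y_{qj}|\lesssim1+\sum_{i=1}^{\ell+r}2^{i/2}2^{-(\ell+i)/4}\lesssim2^{r/4}.\tag{7}$$
Bessel's inequality, applied to each column, gives
$$\sum_{q\in\mathbb N}\sum_{j\le N}|Z_{qj}|^2\le\sum_{\ell=0}^L2^\ell\|\kappa-\kappa_{2\ell+r}\|_\infty^2\lesssim2^{-r/2}\log N.\tag{8}$$
Choose $r$ so that $2^{r/2}$ is comparable to a large multiple of $\log N$. Then Theorem 3.4 applies with $K\lesssim\log^2N$, which proves stability.

For the coherence bound, take $r=0$. Besides (7), inequality (5) with $i=\ell$ gives $|Y_{qj}|^2\lesssim N^3/q^2$. Together with (8), this yields
$$\|\boldsymbol\mu^N\|_1\lesssim\sum_q\min\{1/q,\,N^3/q^2\}+\log N\lesssim\log N.\qquad\square$$

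*Remark 4.3.* A common distribution for all these coefficients cannot be obtained from a common upper bound to the local $a$-coherence. Indeed, the functions $\kappa(x)=2+q^{-1/4}\cos(\pi(q+1)x)$ are bounded in $C^{1/4}$, while $a(\psi_1,\varphi_q)=\frac{\sqrt2}\pi q^{-1/4}+O(1/q)$. A common bound therefore has partial sums of order at least $\sqrt M$.

**4.3. Coefficients below $C^{1/4}$ ($\mathcal{HS}$).** Consider
$$\kappa(x):=2+x^\rho\sin(x^{-b}),\qquad b>4\rho>0.\tag{9}$$
This function belongs to $C^\gamma$ with $\gamma=\rho/(b+1)$. To see this, consider an increment over $[x,x+h]$. If $x^{b+1}\le h$, it is at most $2(x+h)^\rho\lesssim h^\gamma$. Otherwise, $|\kappa'|\lesssim x^{\rho-b-1}\le h^{\gamma-1}$ on that interval. Every $\gamma\in(0,1/4)$ is attained by taking $b$ large and $\rho=\gamma(b+1)$.

**Lemma 4.4.** *For the coefficient (9), there is $q_0$ such that*
$$\mu^N_q\gtrsim q^{\eta_0-1}\quad\text{for }q_0\le q\le2^L,\qquad\eta_0:=\frac{b-4\rho}{2b+2}>0.$$

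*Proof.* The numbers $a(\psi_j,\varphi_q)$ are the Haar coefficients of $G(x):=\sqrt2\,\kappa(x)\cos(\pi qx)$. So the mean of $G$ over a dyadic interval of level $\ell\le L$ differs from its mean over either half by at most $(2^\ell\mu^N_q)^{1/2}$. The mean over $[1/2,1]$ is $O(1/q)$, because $\kappa$ is smooth there. Summing along the dyadic tree, every dyadic interval $J$ with $|J|\ge2^{-L}$ satisfies
$$\Big|\int_JG\Big|\lesssim(|J|\mu^N_q)^{1/2}+1/q.\tag{10}$$

Put $\phi(x):=x^{-b}+\pi qx$. Then
$$\sqrt2\,G(x)=4\cos(\pi qx)+x^\rho\sin(x^{-b}-\pi qx)+x^\rho\sin\phi(x).$$
The first two terms have integral $O(1/q)$ over any subinterval of $(0,1)$. For the second, integrate by parts, using that the derivative of its phase is monotone and has modulus at least $\pi q$.

The phase $\phi$ is stationary at $x_q:=(b/(\pi q))^{1/(b+1)}$. Let $h_q:=x_q^{1+b/2}$. Then $h_q=o(x_q)$, and $\phi''\asymp h_q^{-2}$ on $[x_q/2,2x_q]$. For large $q$, there is thus a point $x^*$ within distance $O(h_q)$ of $x_q$ at which $\sin\phi=1$. Within distance $h_q$ of $x^*$ we have $|\phi'|\lesssim1/h_q$. Hence $\sin\phi\ge1/2$ on a dyadic interval $J\ni x^*$ with $|J|\asymp h_q$, and
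$$\int_Jx^\rho\sin\phi(x)\,dx\gtrsim x_q^\rho h_q.$$

Since $1/q\asymp x_q^{b+1}$ and $\rho<b/2$, we have $1/q=o(x_q^\rho h_q)$. In particular, $|J|\ge1/q\ge2^{-L}$ for large $q$. Now (10) gives $\mu^N_q\gtrsim x_q^{2\rho}h_q\asymp q^{\eta_0-1}$. □

**Theorem 4.5.** *For every coefficient (9), $\|\boldsymbol\mu^N\|_1\gtrsim N^{\eta_0}$ and CORSING $\mathcal{HS}$ has a quadratic barrier. In particular, neither conclusion of Theorem 4.2 holds on all of $C^\gamma$ for any $\gamma<1/4$.*

*Proof.* The first claim follows by summing Lemma 4.4. For the second, we check Corollary 3.8 with $d=1$ and $\eta=\min\{\eta_0,\rho/(b+1)\}$. Condition (C1) is Lemma 4.4, and (C2) follows from (5). For (C3), let $\kappa_\psi$ be the value of $\kappa$ at the center of the hat, and use Hölder continuity and Bessel's inequality.

For (C4), recall from [5, (48)] that the level-$\ell$ hat centered at $x$ has coefficients $(\psi,\varphi_q)_U=G_\ell(q)\sin(\pi qx)$, with $G_\ell(q)$ independent of $x$. Put $x_i:=2^{-\ell-1}+2i/n$ for $0\le i<n$. Let $\chi_i$ be the hat centered at $x_i$ if $x_i<1$, and minus the hat centered at $2-x_i$ otherwise. These $n$ hats are distinct, because $2^{-\ell}$ is not a multiple of $2/n$. In both cases $(\chi_i,\varphi_q)_U=G_\ell(q)\sin(\pi qx_i)$. Define
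$$z^t:=\sum_{i=0}^{n-1}\cos\Big(\frac{\pi(2ti+1)}n\Big)\chi_i,\qquad0\le t<n/2.$$
Since $4$ divides $n$, every coefficient has modulus at least $\sin(\pi/n)\ge1/n$. By orthogonality of the characters of $\mathbb Z/n\mathbb Z$, $(z^t,\varphi_q)_U$ vanishes unless $q\equiv\pm t\pmod n$. These sets of indices are pairwise disjoint. □

For example, $\kappa(x)=2+x\sin(x^{-5})$ has a quadratic barrier, although it is analytic on $(0,1]$ and takes values in $[1,3]$.

**4.4. Comparison with CORSING $\mathcal{SH}$.** For constant coefficients, [5, Section 4.5] finds essentially the same number of tests when the two bases exchange roles. For variable coefficients, the two settings differ.

In the $\mathcal{SH}$ setting, a test hat $\varphi_q$ of level $\ell(q)$ satisfies $|a(\psi_j,\varphi_q)|^2\le2\beta^22^{-\ell(q)}$ for every measurable $\kappa$. Take $p_q\propto2^{-\ell(q)}$ on the first $M$ hats, with $M+1$ a power of two. The proof of [5, Proposition 4.5] shows that
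$$\sum_{q>M}\max_{j\le N}|(\psi_j,\varphi_q)_U|^2\le\frac{\pi^2}6\Big(\frac NM\Big)^2.$$
So Hypothesis 1 holds for a suitable $M\asymp\sqrt sN$, and Theorem 3.4 with $\mathbf Z=0$ gives stability for $m\ge Cs\log^4N$. Thus CORSING $\mathcal{SH}$ has no regularity threshold.

## 5. Application to the multi-dimensional case

Let $U$ be the complex space $H^1(\mathbb T^d)$ with its usual inner product, and consider $-\nabla\cdot(\kappa\nabla u)+u=f$. With $a_g(v,w):=\int g\nabla v\cdot\overline{\nabla w}$, the form is $a=(\cdot,\cdot)_U+a_{\kappa-1}$. We take $\alpha=\min\{1,\inf\kappa\}$ and $\beta=\max\{1,\sup\kappa\}$. The tests are
$$\varphi_q(x)=(1+4\pi^2|q|^2)^{-1/2}e^{2\pi\mathrm iq\cdot x},\qquad q\in\mathbb Z^d.$$
The trial functions of level $\ell\ge\ell_0$ are the periodizations of
$$2^{\ell(d/2-1)}\vartheta(2^\ell x-k),\qquad k\in\{0,\dots,2^\ell-1\}^d.$$
Here $\vartheta$ ranges over finitely many real, compactly supported functions in $H^{5/4}(\mathbb R^d)$, with a scaling function used on level $\ell_0$ only. We assume that the trial functions form a Riesz basis of $U$. The isotropic B-spline wavelets of [3, Section 3.1] are an example. The space $U^N$ is spanned by the levels $\ell\le L$.

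**Theorem 5.1.** *In this setting, for all large $N$, there is a distribution $\mathbf p$, depending only on the bases and on $N$, with the following properties.*

- *(i) For every bounded, uniformly positive $\kappa$, CORSING is stable for $m\ge Cs^2\log^3N$.*
- *(ii) If moreover $\kappa\in C^{d/4}(\mathbb T^d)$, then $\|\boldsymbol\mu^N\|_1\lesssim\log^2N$ and CORSING is stable for $m\ge Cs\log^6N$.*

*On the other hand:*

- *(iii) For every $0<\gamma<d/4$ there is $\kappa\in C^\gamma(\mathbb T^d)$, with $1/2\le\kappa\le3/2$, for which $\|\boldsymbol\mu^N\|_1\gtrsim N^c$ and CORSING has a quadratic barrier.*

*Proof.* We first construct $\mathbf p$ and an analogue of (5). We then repeat the splitting of Theorem 4.2. Finally, we build a coefficient that resonates with every high frequency.

*The distribution and (i).* Let $\mathcal P_n$ be the space of piecewise polynomials of degree at most $d$ on the dyadic cubes of side $2^{-n}$. Let $V_{\ell,i}\subset L^2(\mathbb T^d)$ be spanned by the functions $\psi,g\partial_1\psi,\dots,g\partial_d\psi$, where $g\in\mathcal P_{\ell+i}$ and $\psi$ is a level-$\ell$ trial function with $k=0$. By compact support, $\dim V_{\ell,i}\lesssim2^{id}$.

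For an orthonormal basis $\{F\}$ of $V_{\ell,i}$, the numbers $(\dim V_{\ell,i})^{-1}\sum_F|\widehat F(q)|^2$ form a probability distribution on $\mathbb Z^d$. This is the Christoffel distribution familiar from weighted least squares [6]. Let $\mathbf p$ be the average of these distributions over $\ell_0\le\ell\le L$ and $0\le i\le2L$. By the Cauchy–Schwarz inequality,
$$|\widehat G(q)|^2\lesssim L^22^{id}\|G\|_{L^2}^2\,p_q\qquad\text{for all }G\in V_{\ell,i}.$$
Translation by $2^{-\ell}k$ preserves $\mathcal P_{\ell+i}$ and the moduli of Fourier coefficients. Hence, for every trial function $\psi$ of level $\ell\le L$, every $g\in\mathcal P_{\ell+i}$ with $0\le i\le2L$, and every $q$,
$$|a_g(\psi,\varphi_q)|^2\lesssim L^22^{id}\|g\|_\infty^2\,p_q,\qquad|(\psi,\varphi_q)_U|^2\lesssim L^2p_q.\tag{11}$$
The second bound gives Hypothesis 2 with $K_0\lesssim L^2$. It also shows that the sum in Hypothesis 1 vanishes. Theorem 3.5 proves (i).

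*Proof of (ii).* Taylor's theorem gives $\kappa_n\in\mathcal P_n$ with $\|\kappa-\kappa_n\|_\infty\lesssim2^{-nd/4}$. For $0\le r\le L$ and $\psi_j$ of level $\ell$, set $Z_{qj}:=a_{\kappa-\kappa_{2\ell+r}}(\psi_j,\varphi_q)$ and $Y_{qj}:=a(\psi_j,\varphi_q)-Z_{qj}$. Arguing as in (7) and (8), with (11) in place of (5),
$$|Y_{qj}|\lesssim L\sqrt{p_q}\Big(1+\sum_{i=1}^{\ell+r}2^{id/2}2^{-(\ell+i)d/4}\Big)\lesssim L2^{rd/4}\sqrt{p_q},$$
$$\sum_{q,j}|Z_{qj}|^2\lesssim\sum_{\ell\le L}2^{\ell d}2^{-(2\ell+r)d/2}\lesssim L2^{-rd/2}.$$
The choice $r=0$ bounds $\|\boldsymbol\mu^N\|_1$. For large $L$, we may also choose $r\le L$ with $2^{rd/2}$ comparable to a large multiple of $L$. Then Theorem 3.4 applies with $K\lesssim L^3$.

*Proof of (iii).* Increasing $\gamma$ slightly, assume that it is not an integer. Choose $\lambda\in(1,2)$ with $\eta_0:=d-2\gamma-d/\lambda>0$. This is possible because $\gamma<d/4$.

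Fix a generator $\vartheta$ used on all levels. Since it has compact support, $\int(\omega\cdot\nabla\vartheta)^2$ is bounded below over unit vectors $\omega$. Approximating $\nabla\vartheta$ in $L^2$, we find $\chi\in C_c^\infty(\mathbb R^d;\mathbb R^d)$ and $c_2>0$ with
$$\int(\omega\cdot\chi)(\omega\cdot\nabla\vartheta)\ge c_2\qquad\text{for all }|\omega|=1.$$
Let $\chi$ and $\vartheta$ be supported in $(-D,D)^d$, and write $\omega_\xi:=\xi/|\xi|$.

Fix a small $c_3>0$ and then a large $\ell_1$. For $\ell\ge\ell_1$, put $Q_\ell:=2^{\lambda\ell}$. Take a $c_32^\ell$-net $\Xi_\ell$ of the shell $\{Q_\ell\le|\xi|\le Q_{\ell+1}\}$ with $O(2^{(\lambda-1)\ell d})$ points. Assign to each $\xi\in\Xi_\ell$ a cube $x_\xi+2^{-\ell}(-D,D)^d$, with $x_\xi\in2^{-\ell}\mathbb Z^d$. The total volume of these cubes is $O(2^{-(2-\lambda)\ell d})$, so they can be placed disjointly in the slab $\{1/(\ell+1)<x_1<1/\ell\}$. Define
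$$\kappa(x):=1+\sum_{\ell\ge\ell_1}\sum_{\xi\in\Xi_\ell}Q_\ell^{-\gamma}\,\omega_\xi\cdot\chi\big(2^\ell(x-x_\xi)\big)\cos\big(2\pi\xi\cdot(x-x_\xi)\big).$$
The terms have disjoint supports, and their derivatives of order $n$ are $O(Q_\ell^{n-\gamma})$. Hence $\kappa\in C^\gamma$, and $|\kappa-1|\le1/2$ for large $\ell_1$.

Let $Q_{\ell_1}\le|q|\le2^L$. Then $q$ lies in the shell of some level $\ell\le L$, and $|q-\xi|\le c_32^\ell$ for some $\xi\in\Xi_\ell$. Let $\psi$ be the level-$\ell$ trial function generated by $\vartheta$ at $x_\xi$. A change of variables gives
$$|a_{\kappa-1}(\psi,\varphi_q)|\asymp Q_\ell^{-\gamma}2^{-\ell d/2}\Big|\int(\omega_\xi\cdot\chi)(\omega_q\cdot\nabla\vartheta)\Big(e^{2\pi\mathrm i2^{-\ell}(\xi-q)\cdot y}+e^{-2\pi\mathrm i2^{-\ell}(\xi+q)\cdot y}\Big)dy\Big|.$$
The first exponential contributes at least $c_2-O(c_3)$ in modulus. The contribution of the second tends to zero uniformly as $\ell\to\infty$, by the Riemann–Lebesgue lemma, because $2^{-\ell}|\xi+q|\to\infty$. So the integral has modulus at least $c_2/2$.

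Some trial function $\widetilde\psi$ is a translate of $\psi$ supported where $\kappa=1$. It satisfies $|a(\widetilde\psi,\varphi_q)|=|(\psi,\varphi_q)_U|$. Therefore
$$2(\mu^N_q)^{1/2}\ge|a(\psi,\varphi_q)|+|a(\widetilde\psi,\varphi_q)|\ge|a_{\kappa-1}(\psi,\varphi_q)|,$$
and $\mu^N_q\gtrsim Q_\ell^{-2\gamma}2^{-\ell d}\asymp|q|^{\eta_0-d}$. This proves the bound on $\|\boldsymbol\mu^N\|_1$, and (C1) with $\eta=\min\{\eta_0,\gamma,1\}$.

Condition (C2) follows from the scaling bounds $\|\psi\|_{W^{1,1}}\lesssim2^{-\ell d/2}$ and $\|\psi\|_{H^{5/4}}^2\lesssim2^{\ell/2}$. For (C3), let $\kappa_\psi$ be a value of $\kappa$ on the support of $\psi$. Then
$$\|\kappa_\psi^{-1}\mathbf B\psi-\Phi^*\psi\|_2\lesssim\|(\kappa-\kappa_\psi)\nabla\psi\|_{L^2}+\|\psi\|_{L^2}\lesssim2^{-\eta\ell}.$$
For (C4), take $z^t(x):=\sum_{j=0}^{n-1}e^{2\pi\mathrm itj/n}\psi(x_1-j/n,x_2,\dots,x_d)$ for $0\le t<n/2$. Its Fourier coefficients vanish unless $q_1\equiv t\pmod n$. Corollary 3.8 concludes the proof. □

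In particular, Lipschitz continuity of $\kappa$ guarantees a nearly linear number of tests in dimensions up to three. It does not in dimensions five and higher.

## 6. Conclusions

For the multilevel trial functions and trigonometric tests considered here, the worst-case number of tests in CORSING changes order at the Hölder exponent $d/4$. At and above this exponent it is linear in $s$, up to logarithms. Below it, for $s$ at most a small power of $N$, it is quadratic up to logarithms, and adapting the test distribution to the coefficient does not help. The same exponent separates polylogarithmic from algebraic growth of $\|\boldsymbol\mu^N\|_1$ in the worst case.

The lower bound has two restrictions. It concerns the CORSING procedure of Section 2.3, not every algorithm that uses the same tests. It is also asymptotic: the exponent $c$ produced by our proof is very small, and we have not optimized it. We have not determined the exact powers of the logarithms, or the behavior when $s$ is a larger power of $N$.
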